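# Agnostic Metalearning with Two Labels per Task: A Reconstruction Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In metalearning, many small tasks are used to prepare for a new one. For halfspaces over a shared $k$-dimensional linear representation, $k+2$ examples per task are known to suffice when some representation fits every task perfectly. In the agnostic case, the known guarantees for excess error $\epsilon$ use on the order of $k/\epsilon^2$ labels per task. We show that **two** labels per task suffice for every $\epsilon$, with no assumption on the labels, if the learner may be improper and has unlabeled inputs that cover each task's input distribution. These can be the task's own inputs, or inputs pooled from other tasks when the density ratio is at most $\kappa$. We also determine the cost of having few labels. With $m\ge2$ labels per training task and $L$ possible task-specific heads, the new task needs $\Theta_m(\kappa L^{1/\lfloor m/2\rfloor}/\epsilon^4)$ labels in the worst case over representation classes. One label per task is not enough. For halfspaces in $\mathbb R^d$ and $\kappa=1$, our method uses $k+2$ labels from each of $d\,(1/\epsilon)^{O(k)}$ tasks and $\tilde O(k/\epsilon^6)$ labels from the new task. Finally, the condition on unlabeled inputs cannot be dropped. Without it, any number of tasks with $o(\epsilon^{-1/2})$ examples each leaves the cost of the new task at $\Omega(d/\epsilon^2)$, the cost of learning from scratch.

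## 1 Introduction

In metalearning, tasks are drawn independently from an unknown distribution $Q$, and each task is a distribution $P$ over labeled examples $(x,y)$ [3]. The learner sees $m$ labeled examples from each of $T$ training tasks. It then receives $N$ labeled examples from a new task and must output a predictor for that task. Given a class $\mathcal H$ of shared representations and a class $\mathcal F$ of task-specific heads, the benchmark is

$$
\mathrm{OPT}:=\inf_{h\in\mathcal H}\ \mathbb E_{P\sim Q}\Big[\inf_{f\in\mathcal F}\mathrm{err}_P(f\circ h)\Big],
\qquad
\mathrm{err}_P(g):=\mathbb E_{(x,y)\sim P}\big[\ell(g(x),y)\big].
\tag{1}
$$

Predictions lie in a finite set $\mathcal A$ and the loss $\ell$ takes values in $[0,1]$. The aim is to reach error $\mathrm{OPT}+\epsilon$ with an $N$ that does not depend on $\mathcal H$. The standard example is binary classification where $\mathcal H$ consists of the linear maps $\mathbb R^d\to\mathbb R^k$ and $\mathcal F$ of the halfspaces in $\mathbb R^k$. We call this the *linear problem*. There, $N$ should not depend on $d$.

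The number $m$ is often outside the learner's control. Consider a mail filter that is adapted to each user. There are many users and each has many messages, but a typical user marks only a few of them. The marks are also inconsistent, so no model fits them exactly.

Aliakbarpour, Bairaktari, Brown, Smith, Srebro and Ullman [1] asked how few examples per task make metalearning possible. They answered the question for the realizable linear problem, where $\mathrm{OPT}=0$: there, $k+2$ examples suffice for every $\epsilon$. Their agnostic learners, both proper and improper, use $\tilde O(k/\epsilon^2)$ examples per task. Alon, Hanneke, Moran and Shalit [2] characterized when empirical risk minimization succeeds with boundedly many examples per task in the realizable case, and left the agnostic case for future work. It has thus remained open whether agnostic metalearning is possible with $m$ independent of $\epsilon$.

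We answer this question. Our learner is improper: it outputs distributions over representations, which are trained to imitate every candidate predictor from its values on a batch of unlabeled inputs (Section 2). The quality of the imitation can be estimated from two labels, and a multiplicative weights method optimizes it in one pass over the tasks (Section 3). Suppose that each task's input distribution has density at most $\kappa$ with respect to the source of unlabeled inputs, and that $|\mathcal F|\le L$. We prove in Section 4 that for every $m\ge2$ and all small $\epsilon$, the optimal number of labels for the new task in binary classification is

$$
N^\star=\Theta_m\!\left(\frac{\kappa\,L^{1/\lfloor m/2\rfloor}}{\epsilon^4}\right).
\tag{2}
$$

For $m=1$, no finite $N$ works for all $\mathcal H$. The same holds for every fixed $m$ when there are no unlabeled inputs and the input distributions are unrestricted. Table 1 shows the upper bounds for the linear problem.

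**Table 1.** The linear problem with arbitrary input distributions. The last three rows also use unlabeled inputs from each task.

| | Setting | Labels per training task | Training tasks | Labels for the new task |
|---|---|---|---|---|
| [1], proper | realizable | $k+2$ | $d\,(1/\epsilon)^{O(k)}$ | $\tilde O(k/\epsilon^2)$ |
| [1], proper | agnostic | $\tilde O(k/\epsilon^2)$ | $\tilde O(dk^2/\epsilon^4)$ | $\tilde O(k/\epsilon^2)$ |
| Corollary 4.6 | agnostic | $2$ | $d\,(1/\epsilon)^{O(k)}$ | $(1/\epsilon)^{O(k)}$ |
| Corollary 4.6 | agnostic | $k+2$ | $d\,(1/\epsilon)^{O(k)}$ | $\tilde O(k/\epsilon^6)$ |
| Corollary 4.6 | agnostic | $O(k\log\frac1\epsilon)$ | $d\,(1/\epsilon)^{O(k\log(1/\epsilon))}$ | $\tilde O(k/\epsilon^4)$ |

**Related Work.** General bounds for learning a representation go back to Baxter [3] and to Maurer, Pontil and Romera-Paredes [4]. To compete with (1), they need $m$ to grow as $\epsilon$ shrinks. Very small tasks have been used under structural assumptions, such as well-specified linear regression [5, 6] or convex losses whose minimizers have low-rank structure [7]. Yang, Hanneke and Carbonell [8] showed that, with noiseless labels and a common input distribution, a prior over a VC class is identified by boundedly many examples per task. The works closest to ours are [1, 2], and we use their benchmark.

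Several of our ingredients have appeared in other settings. Learning a prior from tasks is the basis of PAC-Bayesian lifelong learning [9]. Trying all labelings of an unlabeled sample and then minimizing empirical error is the reduction of Hopkins, Kane, Lovett and Mahajan [10]. Asking a predictor to match a target only on certain averages is the viewpoint of outcome indistinguishability [11]. The fact that conditioning on a few random coordinates concentrates linear statistics underlies the pinning lemma [12, 13], and Lemma 4.2 is a higher-moment statement of this kind. Products over independent examples from one task are used in [6] to estimate second moments. Our training rule is Hedge [14]. The lower bound combines moment matching, in the spirit of [15], with small sample spaces of limited independence [16].

## 2 Agnostic Metalearning via Reconstruction from Unlabeled Inputs

The difficulty with (1) is the infimum inside the expectation. Tasks with $m$ examples reveal only averages over $Q$ of polynomials of degree $m$ in $P$, and the error of the best head is not such a polynomial. We therefore do not try to rank the representations. We build, for each new task, a short menu of predictors that does about as well as any representation.

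Suppose that each $h$ in a finite set $\mathcal H_0\subseteq\mathcal H$ offers a list of predictors $g_{h,1},\dots,g_{h,L}\in\mathcal F\circ h$. A distribution $\pi$ with full support on $\mathcal H_0$ defines a random predictor $G=g_{h,j}$, where $h\sim\pi$ and $j$ is uniform in $[L]$. Let $U=(u_1,\dots,u_K)$ be a batch of unlabeled inputs, and call $g(U)=(g(u_1),\dots,g(u_K))$ the *pattern* of $g$. We *reconstruct* $g$ by drawing $G$ conditionally on $G(U)=g(U)$. There are at most $|\mathcal A|^K$ patterns, so one draw per pattern gives a menu whose size is bounded independently of $\mathcal H$.

The reconstruction may be far from $g$ as a function. We only need it to have a similar error on the task. Define

$$
r_{h,j}(x,y):=\ell(g_{h,j}(x),y)-\mathbb E_G\big[\ell(G(x),y)\ \big|\ G(U)=g_{h,j}(U)\big],
\qquad
\Delta_{h,j}:=\mathbb E_{(x,y)\sim P}\,r_{h,j}(x,y).
\tag{3}
$$

For even $m$, we replace (1) by the problem

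$$
\min_{\pi}\ \max_{h\in\mathcal H_0}\ \Phi(\pi,h),
\qquad
\Phi(\pi,h):=\mathbb E\Big[\frac1L\sum_{j=1}^L\Delta_{h,j}^{\,m}\Big],
\tag{4}
$$

where the expectation is over the task and its unlabeled inputs.

This objective controls all the heads of $h$ at once, because $\mathbb E\max_j|\Delta_{h,j}|\le(L\,\Phi(\pi,h))^{1/m}$. We therefore never need to know which head is best on a training task. It also has an unbiased estimate that uses only $m$ labels. We will see that its value can be made small for every $Q$.

## 3 Reconstruction Hedge

We now describe the Reconstruction Hedge (Rec-Hedge) method. In round $t$ it holds a distribution $\pi_t$ and takes three independent batches for a fresh task. The first batch $U_0$ is unlabeled and is used to form the lists. It is empty when $\mathcal F$ is finite and we list all heads. The second batch $U$ is unlabeled and defines the patterns. The third consists of the $m$ labeled examples and gives the score

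$$
S_t(h):=\frac1L\sum_{j=1}^L\ \prod_{i=1}^m r_{h,j}(x_i,y_i)\ \in[-1,1].
\tag{5}
$$

The factors are independent given the task and the unlabeled batches. Hence the mean of $S_t(h)$, given the earlier rounds, is $\Phi(\pi_t,h)$. A large score indicates that the predictors of $h$ are imitated badly, and the method responds by giving $h$ more weight. Below, $M\ge2$ is an upper bound on $|\mathcal H_0|$.

> **Algorithm 1: Rec-Hedge**
>
> *Training.* Let $\pi_1$ be uniform on $\mathcal H_0$ and let $\eta=\sqrt{2\log M/T}$. For $t=1,\dots,T$:
> 1. For a fresh task, draw $U_0$, $U$ and $m$ labeled examples.
> 2. Form the lists from $U_0$, and compute (3) and (5) with $\pi=\pi_t$.
> 3. Set $\pi_{t+1}(h)\propto\pi_t(h)\exp(\eta S_t(h))$.
>
> *Adaptation to a new task.*
> 1. Draw $\tau$ uniformly from $[T]$. Draw $U_0$ and $U$ for the new task, and form the lists.
> 2. For each pattern $\sigma$ of a listed predictor, draw $\tilde g_\sigma$ from the law of $G$ under $\pi_\tau$, conditioned on $G(U)=\sigma$.
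> 3. Return the predictor $\hat g$ among the $\tilde g_\sigma$ with least empirical loss on the $N$ labeled examples.

The output always has the form $f\circ h$, although $h$ may differ between tasks. In the linear problem it is a halfspace in $\mathbb R^d$.

## 4 Theoretical Results

In this section we bound the error of Rec-Hedge and prove a matching lower bound. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences. We make the usual measurability assumptions for infinite classes.

**Definition 4.1.** A metalearner is *$\epsilon$-accurate* if $\mathbb E[\mathrm{err}_P(\hat g)]\le\mathrm{OPT}+\epsilon$ whenever Assumption 1 below holds. The expectation is over the training data, the new task $P\sim Q$, its data, and the learner's randomness.

Our only assumption on the tasks concerns their input distributions, which we denote by $P_X$.

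**Assumption 1.** Each task $P$ comes with a distribution $\mu_P$ from which the learner can draw independent unlabeled inputs, and $P_X\le\kappa\,\mu_P$ for a known $\kappa\ge1$.

The next assumption records how the lists are formed.

**Assumption 2.** We have $|\mathcal H_0|\le M$, and a fixed rule maps each $h\in\mathcal H_0$ and each batch $U_0\sim\mu_P^{K_0}$ to a list $g_{h,1},\dots,g_{h,L}\in\mathcal F\circ h$.

We write

$$
\mathrm{OPT}_0:=\min_{h\in\mathcal H_0}\mathbb E_{P,U_0}\min_{j\in[L]}\mathrm{err}_P(g_{h,j}).
$$

For finite classes we list everything, and then $\mathrm{OPT}_0=\mathrm{OPT}$.

### 4.1 On Unlabeled Inputs and Task Heterogeneity

Assumption 1 covers two situations.

- **A task's own inputs.** If every task has unlabeled examples, take $\mu_P=P_X$ and $\kappa=1$. Then $Q$ is arbitrary, and different tasks may even have disjoint supports.

- **Pooled inputs.** If tasks have only their labeled examples, as in [1, 2], take $\mu_P=\bar\mu:=\mathbb E_{P\sim Q}P_X$. One input from one additional training task is a draw from $\bar\mu$, so the unlabeled batches can be assembled from additional tasks. Here $\kappa$ measures how much the input distributions differ. It equals $1$ when they coincide.

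Neither situation restricts the conditional distribution of the labels.

### 4.2 Error Analysis of the Rec-Hedge Algorithm

The first lemma says that every $\pi$ imitates its own samples well, whatever the task is.

**Lemma 4.2.** Under Assumptions 1 and 2, for every even $m\ge2$ and every $\pi$ with full support,

$$
\sum_{h\in\mathcal H_0}\pi(h)\,\Phi(\pi,h)\le\Big(3\sqrt{\kappa m/K}\Big)^m .
$$

The best representation need not resemble a sample from $\pi$. Training turns this average bound into a bound for each representation.

**Lemma 4.3.** Under the same conditions, the iterates of Algorithm 1 satisfy, for every $h\in\mathcal H_0$,

$$
\mathbb E\,\Phi(\pi_\tau,h)\le\Big(3\sqrt{\kappa m/K}\Big)^m+\sqrt{\frac{2\log M}{T}} .
$$

**Theorem 4.4.** Under Assumptions 1 and 2, for every even $m\ge2$, the output of Algorithm 1 satisfies

$$
\mathbb E[\mathrm{err}_P(\hat g)]\le\mathrm{OPT}_0
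+L^{1/m}\left[3\sqrt{\frac{\kappa m}{K}}+\Big(\frac{2\log M}{T}\Big)^{\frac1{2m}}\right]
+\sqrt{\frac{K\log|\mathcal A|}{2N}} .
$$

The size of the representation class enters only through $(\log M)/T$. A larger $K$ improves the reconstructions but lengthens the menu. The following choices make each of the three error terms at most $\epsilon/3$.

**Corollary 4.5.** Algorithm 1 has expected error at most $\mathrm{OPT}_0+\epsilon$ with

$$
K=\Big\lceil\frac{81\,\kappa m L^{2/m}}{\epsilon^2}\Big\rceil,\qquad
N=\Big\lceil\frac{5K\log|\mathcal A|}{\epsilon^2}\Big\rceil,\qquad
T=\Big\lceil2L^2\Big(\frac3\epsilon\Big)^{2m}\log M\Big\rceil .
$$

For odd $m\ge3$ we discard one label. Two special cases for binary classification are instructive. With $m=2$ we get $N=O(\kappa L/\epsilon^4)$. With $m$ of order $\log L$ we get $N=O(\kappa\log L/\epsilon^4)$, whose dependence on $L$ is that of a learner that is given the best representation.

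Infinite classes can be reduced to finite ones without using any labels.

**Corollary 4.6.** Consider the linear problem under Assumption 1. Let $m\ge2$ be even, let $0<\epsilon\le1/2$, and put $\Lambda=(\kappa/\epsilon)\log(2\kappa/\epsilon)$. There is an $\epsilon$-accurate metalearner with $m$ labels per training task and

$$
N=O\!\left(\frac{\kappa m\,(C\Lambda)^{2(k+1)/m}}{\epsilon^4}\right),
\qquad
T=d\,(2\kappa/\epsilon)^{O(k+m)} .
$$

It draws $O(\epsilon^2N+k\kappa^2/\epsilon^2)$ unlabeled inputs per task. With pooled inputs, the bound on $T$ also covers the additional tasks.

Since $2\lfloor(k+2)/2\rfloor\ge k+1$, having $k+2$ labels per task gives $N=\tilde O(k/\epsilon^6)$ when $\kappa=1$. The number of labels per task and the form of $T$ are then the same as in the realizable result of [1].

**Remark 4.7.** Theorem 4.4 also applies to fine-tuning. Consider a model with outputs in $[0,1]$, shared parameters $w\in[0,1]^p$, and task-specific parameters in $[0,1]^k$. It fits (1) with $h_w(x)=(w,x)$. Suppose that it is $\Gamma$-Lipschitz in the parameters for the maximum norm, where $\Gamma\ge1$, and that the loss is $1$-Lipschitz in the prediction. Rounding parameters and outputs gives $L=O(\Gamma/\epsilon)^k$, $\log M=O(p\log(2\Gamma/\epsilon))$ and $|\mathcal A|=O(1/\epsilon)$. Hence $O(k\log(2\Gamma/\epsilon))$ labels per training task give $N=\tilde O(\kappa k/\epsilon^4)$, for any $p$ and without convexity.

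### 4.3 Lower Bounds for All Metalearners

The lower bounds hide an informative task among tasks on which the constant classifier is already optimal. The following lemma provides the hiding. Its two useful features are that $v_\omega$ may lie outside $\mathcal C$ and that $\beta$ does not depend on $\omega$.

**Lemma 4.8.** Let $m\ge1$, let $\mathcal C$ be a compact convex subset of a finite-dimensional real vector space, and let $v_0\in\mathcal C$. Let $\xi$ be a random element of a finite set, with associated points $V_\xi\in\mathcal C$. There is a probability measure $\beta$ on $\mathcal C$, with mean on the segment from $v_0$ to $\mathbb EV_\xi$, that has the following property. For any function $\omega$ with $|\omega|\le1/(11m^2)$, put

$$
v_\omega:=v_0+\mathbb E\big[\omega(\xi)(V_\xi-v_0)\big].
$$

Then some probability measure $\rho_\omega$ on $\mathcal C$ satisfies

$$
\tfrac12\,p(v_\omega)+\tfrac12\int p\,d\rho_\omega=\int p\,d\beta
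\quad\text{for every polynomial $p$ of degree at most $m$.}
$$

**Theorem 4.9.** Consider binary classification with the zero-one loss. Let $L\ge2$, $\kappa\ge1$ and $0<\epsilon\le1/(400m^2)$.

1. If $m\ge2$, there are finite classes with $|\mathcal F|\le L$ for which every $\epsilon$-accurate metalearner with $m$ labels per training task needs
$$
N\ge c\,\frac{\kappa\,L^{1/\lfloor m/2\rfloor}}{m^4\epsilon^4}.
$$
2. If $m=1$, then for every $N$ there are finite classes with $|\mathcal F|=2$ for which no metalearner is $\epsilon$-accurate.

Both statements allow any number of training tasks and unlabeled inputs. The hard instances have $\mu_P=\bar\mu$. When $\kappa=1$, they also have $\mu_P=P_X$.

Let $N^\star$ be the least $N$ for which every pair of finite classes with $|\mathcal F|\le L$ has an $\epsilon$-accurate metalearner with $m$ labels per training task. For $m\ge2$ and $\epsilon\le1/(400m^2)$, Corollary 4.5 and Theorem 4.9 give

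$$
\frac{c}{m^4}\ \le\ \frac{N^\star}{\kappa L^{1/\lfloor m/2\rfloor}\epsilon^{-4}}\ \le\ Cm ,
$$

which is (2). The same construction applies to halfspaces.

**Corollary 4.10.** In the linear problem with any $k\ge1$, $m\ge1$ and $\epsilon\le1/(400m^2)$, every $\epsilon$-accurate metalearner needs

$$
N\ge\frac{c}{\epsilon^2}\,\min\Big\{d,\ \frac{\kappa}{m^4\epsilon^2}\Big\}.
$$

In particular, a metalearner that sees only $m$ examples per training task and achieves excess error $\epsilon$ for all $Q$ needs $N\ge cd/\epsilon^2$.

Empirical risk minimization over halfspaces in $\mathbb R^d$ achieves $N=O(d/\epsilon^2)$ with no training tasks. So in the agnostic version of the distribution-free model of [1], tasks this small save at most a constant factor in the worst case.

**Remark 4.11.** Improper learning is also necessary. Suppose a learner returned one representation whose expected value in (1) is at most $\mathrm{OPT}+\epsilon/2$. For $L=2$, choosing the head from $O(1/\epsilon^2)$ labels would make it $\epsilon$-accurate. By Theorem 4.9, doing so for all classes requires $m=\Omega(\epsilon^{-1/2})$, even when $\kappa=1$.

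## 5 Conclusion

We studied agnostic metalearning with a bounded number of labels per training task. Two labels suffice when unlabeled inputs cover the tasks, and one does not. For each fixed number of labels, we determined up to constants how the cost of adaptation depends on the accuracy, the number of heads and the heterogeneity of the inputs. Without coverage, tasks of bounded size do not reduce the order of this cost at small $\epsilon$.

Some quantitative questions remain. The two bounds on $N^\star$ differ by a factor $O(m^5)$. For halfspaces, our upper bound has exponent $4+2(k+1)/m$ in $1/\epsilon$, up to logarithms, while the lower bound has exponent $4$. We have not shown that the number of tasks is optimal. The results are statistical, since Rec-Hedge enumerates representations and patterns and is not computationally efficient.

## References

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman, "Metalearning with very few samples per task," *COLT*, 2024. arXiv:2312.13978.

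[2] Y. Alon, S. Hanneke, S. Moran, and U. Shalit, "On the ERM principle in meta-learning," arXiv:2411.17898, 2024.

[3] J. Baxter, "A model of inductive bias learning," *Journal of Artificial Intelligence Research*, vol. 12, 2000.

[4] A. Maurer, M. Pontil, and B. Romera-Paredes, "The benefit of multitask representation learning," *Journal of Machine Learning Research*, vol. 17, 2016.

[5] N. Tripuraneni, C. Jin, and M. I. Jordan, "Provable meta-learning of linear representations," *ICML*, 2021.

[6] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh, "Meta-learning for mixed linear regression," *ICML*, 2020.

[7] M. Even and L. Massoulié, "Meta-learning of shared linear representations beyond well-specified linear regression," arXiv:2501.18975, 2025.

[8] L. Yang, S. Hanneke, and J. Carbonell, "Identifiability of priors from bounded sample sizes with applications to transfer learning," *COLT*, 2011.

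[9] A. Pentina and C. H. Lampert, "A PAC-Bayesian bound for lifelong learning," *ICML*, 2014.

[10] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," *COLT*, 2022.

[11] L. Hu, C. Peale, and O. Reingold, "Metric entropy duality and the sample complexity of outcome indistinguishability," *ALT*, 2022.

[12] A. Montanari, "Estimating random variables from random sparse observations," *European Transactions on Telecommunications*, vol. 19, 2008.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[14] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences*, vol. 55, 1997.

[15] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, 1999.

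[16] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *Journal of Algorithms*, vol. 7, 1986.

[17] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[18] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[20] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, *Oriented Matroids*. Cambridge University Press, 2nd ed., 1999.

[21] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

# Appendix

## A Intermediate Notes

Besides Hoeffding's lemma and Pinsker's inequality, we use the following published results. Facts 1–3 are needed only for Corollary 4.6.

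**Fact 1** [17, Chapters 12–13]. Suppose a family of events has at most $\Pi$ traces on any $2n$ points. For $n$ independent draws from any distribution, the supremum of the probabilities of the events that contain none of the draws has expectation at most $C(1+\log\Pi)/n$. A class of VC dimension at most $v$ has at most $(en/v)^v$ traces on $n\ge v$ points.

**Fact 2** (Dudley's bound [18]). Let $\mathcal G$ be a class of $\pm1$-valued functions of VC dimension at most $v$, where $v\ge1$, and let $|\psi|\le1$. For i.i.d. $u_1,\dots,u_n$,

$$
\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\psi(u_i)g(u_i)-\mathbb E[\psi g]\Big|\le C\sqrt{v/n}.
$$

**Fact 3.** A family of $s$ real polynomials of degree at most $k$ in $p\le s$ variables takes at most $(8eks/p)^p$ sign vectors in $\{-,0,+\}^s$. This is Warren's bound in the form given in [19]. Also, the signs of all minors of a real matrix determine the set of sign vectors of its row space [20, Chapter 3].

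**Fact 4** (Markov's inequality [21]). Every polynomial $\psi$ of degree at most $m$ satisfies $|\psi'(0)|\le2m^2\max_{[0,1]}|\psi|$. By the Hahn–Banach and Riesz theorems, there is therefore a signed measure $\lambda$ on $[0,1]$, of total variation at most $2m^2$, with $\psi'(0)=\int\psi\,d\lambda$ for all such $\psi$.

**Fact 5** [16]. For integers $a,j\ge1$, there is a random vector in $\{0,1\}^{2^a-1}$, supported on at most $2^{aj+1}$ points, in which any $2j+1$ or fewer coordinates are independent fair bits.

We also fix one piece of notation. Under Assumption 1, define

$$
\phi_P(u,a):=\frac{dP_X}{d\mu_P}(u)\ \mathbb E_P[\ell(a,y)\mid x=u]\ \in[0,\kappa].
$$

For every predictor $g$,

$$
\mathrm{err}_P(g)=\mathbb E_{u\sim\mu_P}\,\phi_P(u,g(u)).
\tag{6}
$$

The function $\phi_P$ is used only in the analysis.

## B Proof of Lemma 4.2

Since $|\Delta_{h,j}|\le1$, we may assume $K\ge\kappa m$. Fix $P$ and $U_0$, which fixes the lists. Draw $U\sim\mu_P^K$ and $G=g_{h,j}$ independently, with $h\sim\pi$ and $j$ uniform. Put

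$$
Z:=\mathrm{err}_P(G)-\frac1K\sum_{i=1}^K\phi_P(u_i,G(u_i)).
$$

The sum is a function of $(U,G(U))$. It therefore cancels when we subtract the conditional expectation given this pair:

$$
\Delta_{h,j}
=\mathrm{err}_P(G)-\mathbb E[\mathrm{err}_P(G)\mid U,G(U)]
=Z-\mathbb E[Z\mid U,G(U)].
$$

Conditional expectation is a contraction in $L^m$, so

$$
\mathbb E\,\Delta_{h,j}^m\le2^m\,\mathbb E Z^m .
\tag{7}
$$

To bound the right side, condition on $G$. The variables $\phi_P(u_i,G(u_i))$ are then i.i.d. and lie in $[0,\kappa]$. By (6) their mean is $\mathrm{err}_P(G)\le1$, so their variance is at most $\kappa$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get, for $|\alpha|\le K/\kappa$,

$$
\mathbb E e^{\alpha Z}\le\big(1+\alpha^2\kappa/K^2\big)^K\le e^{\alpha^2\kappa/K}.
$$

Take $\alpha=\sqrt{mK/(2\kappa)}$, which is at most $K/\kappa$. The inequality $|z|^m\le(m/(e\alpha))^m(e^{\alpha z}+e^{-\alpha z})$ gives

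$$
\mathbb E Z^m\le2\Big(\frac{m}{e\alpha}\Big)^m e^{m/2}
=2\Big(\frac{2\kappa m}{eK}\Big)^{m/2}
\le\Big(\frac{2\kappa m}{K}\Big)^{m/2},
$$

where the last step uses $m\ge2$. Substitute this into (7), use $2\sqrt2\le3$, and average over $P$ and $U_0$. The left side of (7) becomes $\sum_h\pi(h)\Phi(\pi,h)$. ∎

## C Proof of Lemma 4.3

Fix $h\in\mathcal H_0$. The update rule gives

$$
\eta\sum_{t=1}^TS_t(h)-\log M
\le\log\sum_{h'}\pi_1(h')\,e^{\eta\sum_tS_t(h')}
=\sum_{t=1}^T\log\sum_{h'}\pi_t(h')\,e^{\eta S_t(h')}.
$$

Since $|S_t|\le1$, Hoeffding's lemma bounds the $t$-th term on the right by $\eta\sum_{h'}\pi_t(h')S_t(h')+\eta^2/2$. With our choice of $\eta$,

$$
\frac1T\sum_{t=1}^TS_t(h)\le\frac1T\sum_{t=1}^T\sum_{h'}\pi_t(h')S_t(h')+\sqrt{\frac{2\log M}{T}}.
\tag{8}
$$

The distribution $\pi_t$ has full support and is determined by the earlier rounds. Given those rounds, the $t$-th task and its unlabeled batches, the $j$-th product in (5) has mean $\Delta_{h',j}^m$. Hence, given the earlier rounds alone, $S_t(h')$ has mean $\Phi(\pi_t,h')$ for every $h'$. Take expectations in (8) and apply Lemma 4.2 to each $\pi_t$. ∎

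## D Proof of Theorem 4.4

Condition on everything except the $N$ labeled examples of the new task. The menu has at most $|\mathcal A|^K$ members. For each member, the true loss minus the empirical loss is centered and sub-Gaussian with variance proxy $1/(4N)$. The expected maximum of these differences is at most $\sqrt{K\log|\mathcal A|/(2N)}$. The expected minimum empirical loss is at most the minimum true loss. Therefore

$$
\mathbb E\,\mathrm{err}_P(\hat g)\le\mathbb E\min_\sigma\mathrm{err}_P(\tilde g_\sigma)+\sqrt{\frac{K\log|\mathcal A|}{2N}}.
\tag{9}
$$

Let $h$ attain $\mathrm{OPT}_0$. Condition on $\pi_\tau$ and on $P$, $U_0$ and $U$ for the new task. Let $j^*$ minimize $\mathrm{err}_P(g_{h,j})$, and let $\sigma^*=g_{h,j^*}(U)$. By (3), the mean of $\mathrm{err}_P(\tilde g_{\sigma^*})$ over the draw of the menu is $\mathrm{err}_P(g_{h,j^*})-\Delta_{h,j^*}$. Thus

$$
\mathbb E\min_\sigma\mathrm{err}_P(\tilde g_\sigma)\le\mathrm{OPT}_0+\mathbb E\max_j|\Delta_{h,j}| .
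\tag{10}
$$

The new task and its batches are independent of $\pi_\tau$, and $m$ is even. By Jensen's inequality and Lemma 4.3,

$$
\mathbb E\max_j|\Delta_{h,j}|
\le\big(L\,\mathbb E\,\Phi(\pi_\tau,h)\big)^{1/m}
\le L^{1/m}\left[3\sqrt{\frac{\kappa m}{K}}+\Big(\frac{2\log M}{T}\Big)^{\frac1{2m}}\right],
$$

where we used $(a+b)^{1/m}\le a^{1/m}+b^{1/m}$. Combining this with (9) and (10) proves the theorem. ∎

## E Proof of Corollary 4.6

Let $v=k+1$, which bounds the VC dimension of each class $\mathcal F\circ h$. Write $\mathrm{opt}_P(h)=\inf_f\mathrm{err}_P(f\circ h)$. We construct the lists and the set $\mathcal H_0$, losing at most $\epsilon/4$ in each step.

**The lists.** Let $K_0=\lceil Cv\Lambda\rceil$. For each $h$, keep one member of $\mathcal F\circ h$ for each pattern on $U_0$. Repeat entries to reach the length

$$
L=\lfloor(eK_0/v)^v\rfloor\le(C\Lambda)^v .
$$

Fix $P$ and $g\in\mathcal F\circ h$, and let $g'$ be the listed predictor with the same pattern. The set $\{g'\ne g\}$ contains no point of $U_0$. By Fact 1,

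$$
\mathbb E\,\mu_P(g'\ne g)\le\frac{Cv\log(2eK_0/v)}{K_0}\le\frac{\epsilon}{4\kappa},
$$

if the constant in $K_0$ is large enough. Since $P_X\le\kappa\mu_P$, it follows that

$$
\mathbb E_{U_0}\min_j\mathrm{err}_P(g_{h,j})\le\mathrm{opt}_P(h)+\epsilon/4 .
\tag{11}
$$

**The representations.** Let $K_1=\lceil Cv\kappa^2/\epsilon^2\rceil$. For a batch $W$ of $K_1$ inputs, let $\Sigma_h(W)$ be the set of patterns of $\mathcal F\circ h$ on $W$. Let $\Pi(t)$ be the largest number of tuples $(\Sigma_h(W_1),\dots,\Sigma_h(W_t))$ that arise on $t$ batches as $h$ varies.

As in [1], we bound this number by counting sign patterns of polynomials. By Fact 3, $\Sigma_h(W)$ is determined by the signs of the minors of the matrix with columns $(h(w),1)$, $w\in W$. There are at most $(2K_1+2)^{k+1}$ minors. Each is a polynomial of degree at most $k$ in the $dk$ entries of $h$. Hence, for $t\ge dk$,

$$
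\Pi(t)\le\Big(8e\,(t/d)\,(2K_1+2)^{k+1}\Big)^{dk}.
\tag{12}
$$

Draw $T_0=\lceil Cdk^2\epsilon^{-1}\log(2k\kappa/\epsilon)\rceil$ preliminary tasks, with one batch $W_i\sim\mu_{P_i}^{K_1}$ for each. Let $\mathcal H_0$ contain one representation for each tuple that arises on these batches. By (12), we may take

$$
\log M\le Cdk^2\log(2k\kappa/\epsilon).
$$

Fix $h\in\mathcal H$, and let $h'\in\mathcal H_0$ have the same tuple. Apply Fact 1 to the events $\{W:\Sigma_{h''}(W)\ne\Sigma_h(W)\}$, $h''\in\mathcal H$. For a fresh task $P$ and a batch $W\sim\mu_P^{K_1}$, it gives

$$
\Pr[\Sigma_{h'}(W)\ne\Sigma_h(W)]\le\frac{C(1+\log\Pi(2T_0))}{T_0}\le\frac\epsilon8,
\tag{13}
$$

if the constant in $T_0$ is large enough. The probability includes the preliminary batches.

Next, define

$$
\widehat{\mathrm{opt}}(h):=\min_{g\in\mathcal F\circ h}\ \frac1{K_1}\sum_{w\in W}\phi_P(w,g(w)).
$$

This depends on $h$ only through $\Sigma_h(W)$. For $a=\pm1$ we can write $\phi_P(u,a)=\phi_0(u)+a\phi_1(u)$ with $|\phi_0|,|\phi_1|\le\kappa$. So (6) and Fact 2 give

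$$
\mathbb E\big|\widehat{\mathrm{opt}}(h)-\mathrm{opt}_P(h)\big|\le C\kappa\sqrt{v/K_1}\le\epsilon/16 .
$$

The same bound holds for $h'$, which is independent of $(P,W)$. Outside the event in (13) we have $\widehat{\mathrm{opt}}(h')=\widehat{\mathrm{opt}}(h)$. On that event we use $\mathrm{opt}_P(h')-\mathrm{opt}_P(h)\le1$. Therefore

$$
\mathbb E\,\mathrm{opt}_P(h')\le\mathbb E\,\mathrm{opt}_P(h)+\epsilon/4 .
\tag{14}
$$

**Combining the steps.** Since $h$ was arbitrary, (11) and (14) give $\mathbb E\,\mathrm{OPT}_0\le\mathrm{OPT}+\epsilon/2$, where the expectation is over the preliminary batches. Condition on those batches and apply Corollary 4.5 to fresh tasks with accuracy $\epsilon/2$. Substituting the bounds on $L$ and $M$ gives the stated $N$ and $T$.

Each task uses at most $K_0+K_1+K=O(\epsilon^2N+k\kappa^2/\epsilon^2)$ unlabeled inputs. This number is $(2\kappa/\epsilon)^{O(k+m)}$, so spending one additional task per unlabeled input preserves the bound on $T$. ∎

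## F Proof of Lemma 4.8

Let $\lambda$ be the measure in Fact 4, and let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. For $1\le l\le m$ and $a\in[0,1]^l$, define

$$
\Psi_l:=v_0+\frac1l\sum_{i=1}^l a_i\,(V_{\xi_i}-v_0).
$$

This point lies in $\mathcal C$ by convexity.

Let $p$ be a polynomial of degree at most $m$. Then $p(\Psi_l)$ has degree at most $m$ in each $a_i$. Applying Fact 4 in each variable gives

$$
\int p(\Psi_l)\,d\lambda^{\otimes l}(a)
=\partial_{a_1}\cdots\partial_{a_l}\,p(\Psi_l)\Big|_{a=0}
=l^{-l}\,D^lp(v_0)\big[V_{\xi_1}-v_0,\dots,V_{\xi_l}-v_0\big].
$$

Multiply by $\prod_i\omega(\xi_i)$ and take expectations. By independence and multilinearity, every argument of $D^lp(v_0)$ becomes $v_\omega-v_0$. Taylor's formula is exact for $p$, so

$$
p(v_\omega)=p(v_0)+\sum_{l=1}^m\frac{l^l}{l!}\ \mathbb E\left[\prod_{i=1}^l\omega(\xi_i)\int p(\Psi_l)\,d\lambda^{\otimes l}(a)\right].
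\tag{15}
$$

The right side makes sense for any continuous function $p$ on $\mathcal C$, and it defines a signed measure $\sigma_\omega$ on $\mathcal C$. Taking $p=1$ in (15) shows that $\sigma_\omega(\mathcal C)=1$.

Define a nonnegative measure $\tilde\beta$ by the same expression, with each $\omega(\xi_i)$ replaced by $1/(11m^2)$ and $\lambda$ replaced by $|\lambda|$. It does not depend on $\omega$, and $\sigma_\omega\le\tilde\beta$. Since $l^l/l!\le e^l$,

$$
\tilde\beta(\mathcal C)\le\sum_{l\ge0}(2e/11)^l<2 .
$$

Add mass at $v_0$ until $\tilde\beta(\mathcal C)=2$, and set

$$
\beta:=\tilde\beta/2,\qquad\rho_\omega:=\tilde\beta-\sigma_\omega .
$$

Both are probability measures on $\mathcal C$, and (15) gives the required identity.

Finally, for fixed $a$, the mean of $\Psi_l$ lies on the segment from $v_0$ to $\mathbb EV_\xi$. The measure $\beta$ is a mixture of such laws and the point mass at $v_0$, so its mean lies on that segment too. ∎

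## G An Intermediate Result

Let $n,R,B$ be positive integers, and let $\mathcal X=[n]\times[R]\times[B]$. We call the first coordinate the *block*. Let $\zeta\in\{0,1\}^n$ be a random vector in which any $m$ or fewer coordinates are independent fair bits. For $s\in\{\pm1\}^{\mathcal X}$ and each value of $\zeta$, define

$$
h_s(i,r,b):=(i,s_{i,r,b}),
\qquad
f_\zeta(i,z):=\begin{cases}z,&\zeta_i=1,\\ +1,&\zeta_i=0.\end{cases}
$$

Let $\mathcal H$ consist of all $h_s$, and let $\mathcal F$ consist of the $f_\zeta$ with $\zeta$ in the support of its law.

**Proposition G.1.** Suppose $B$ is odd and $B\le(400m^2\epsilon)^{-2}$. There are task distributions $Q_s$, indexed by $s\in\{\pm1\}^{\mathcal X}$, with the following properties.

1. The pooled input distribution $\bar\mu$ is uniform, and every task satisfies $P_X\le R\bar\mu$.
2. Every task under $Q_s$ has a Bayes classifier in $\mathcal F\circ h_s$.
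3. Suppose a metalearner has $m$ labeled examples per training task, unlabeled inputs from $\bar\mu$, and $N\le nRB/(648\epsilon^2)$. Then under some $Q_s$, its expected error exceeds the expected Bayes error by more than $\epsilon$.

*Proof.* Put $\theta=9\epsilon$. The hypothesis on $B$ implies $\epsilon\le1/400$, so $\theta<1/2$.

**One block.** Let $\mathcal C$ be the set of distributions $v$ on $([R]\times[B])\times\{\pm1\}$ such that, for every $z\in[R]\times[B]$,

$$
v(z,+1)\ge v(z,-1),\qquad v(z,+1)+v(z,-1)\le1/B .
$$

This set is compact and convex, and it contains the uniform distribution $v_0$. Let $\xi=(r,q)$ be uniform on $[R]\times\{0,1\}^B$, and define $V_\xi\in\mathcal C$ by

$$
V_{(r,q)}\big((r',b),y\big):=\frac{\mathbf 1\{r'=r\}}{B}\cdot\frac{1+yq_b}{2}.
$$

Let $Y$ be a sum of $B$ independent uniform signs, and put $\gamma=\mathbb E|Y|/(2B)$. By Hölder's inequality,

$$
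\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{B/3},
$$

so $\gamma\ge1/(4\sqrt B)$. For a sign array $w\in\{\pm1\}^{[R]\times[B]}$, define

$$
\omega_w(r,q):=\frac\theta\gamma\ \mathrm{sign}\Big(\sum_{b=1}^Bw_{r,b}(2q_b-1)\Big).
$$

The sum is never zero because $B$ is odd. We have

$$
|\omega_w|\le36\,\epsilon\sqrt B\le\frac{0.09}{m^2}\le\frac1{11m^2}.
$$

For each fixed $r$, the variables $w_{r,b}(2q_b-1)$ are independent uniform signs. By symmetry, each has correlation $\mathbb E|Y|/B=2\gamma$ with the sign of their sum. Hence

$$
\mathbb E_q\,\omega_w(r,q)=0,\qquad\mathbb E_q[\omega_w(r,q)\,q_b]=\theta w_{r,b}.
$$

The point $v_{\omega_w}$ of Lemma 4.8 is therefore the distribution

$$
v^w(z,y)=\frac1{RB}\cdot\frac{1+y\theta w_z}{2}.
$$

The lemma gives probability measures $\rho^w$ on $\mathcal C$ such that the moments of $\frac12\delta_{v^w}+\frac12\rho^w$ up to degree $m$ equal those of a single measure $\beta$. Both $v_0$ and $\mathbb EV_\xi$ have uniform input distribution, so the mean of $\beta$ does as well.

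**The tasks.** Let $s_i$ denote the restriction of $s$ to block $i$. To draw a task from $Q_s$, first draw $\zeta$. Then, independently across blocks, set $P_i=v^{s_i}$ if $\zeta_i=1$, and draw $P_i\sim\rho^{s_i}$ if $\zeta_i=0$. An example from the task is generated by choosing $i$ uniformly and sampling from $P_i$.

Property 1 follows from the definition of $\mathcal C$ and the mean of $\beta$. On a block with $\zeta_i=1$, the Bayes classifier is $s_i$. On a block with $\zeta_i=0$, the constant $+1$ is optimal. Thus $f_\zeta\circ h_s$ is a Bayes classifier, which is property 2.

**The training data do not depend on $s$.** Given the task, the probability of any specified sequence of $m$ labeled examples is $n^{-m}$ times a monomial of degree $m$ in the entries of $P_1,\dots,P_n$. This monomial involves at most $m$ blocks. Their bits $\zeta_i$ are independent and fair. The corresponding $P_i$ are therefore independent, with laws $\frac12\delta_{v^{s_i}}+\frac12\rho^{s_i}$. So the expected monomial equals its expectation under $\beta^{\otimes n}$, which does not depend on $s$.

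The unlabeled inputs are uniform and independent of the tasks. Hence the whole training set has the same law for all $s$, whatever its size.

**The new task.** Draw $s$ uniformly. By the previous step, the training set is independent of $s$ and of the new task. Write $D=nRB$. The excess error of $\hat g$ over the Bayes classifier is a sum of nonnegative terms, one for each input. Keeping only the blocks with $\zeta_i=1$ bounds it below by

$$
\frac\theta D\sum_{x=(i,r,b)}\mathbf 1\{\zeta_i=1\}\,\mathbf 1\{\hat g(x)\ne s_x\}.
\tag{16}
$$

Fix $x=(i,r,b)$. Condition on a value of $\zeta$ with $\zeta_i=1$, on all signs other than $s_x$, and on the laws $P_{i'}$ for $i'\ne i$. Condition also on the training set, the unlabeled inputs and the learner's randomness. The sign $s_x$ is still uniform.

The two possible tasks differ only in the label distribution at $x$, an input of probability $1/D$. The Kullback–Leibler divergence between their $N$-fold products is

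$$
\frac ND\ \theta\log\frac{1+\theta}{1-\theta}\le\frac{4N\theta^2}{D}\le\frac12 ,
$$

because $N\le D/(648\epsilon^2)=D/(8\theta^2)$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\hat g(x)\ne s_x$ with conditional probability at least $1/4$.

Since $\Pr[\zeta_i=1]=1/2$, the expectation of (16) is at least $\theta/8>\epsilon$. This is an average over $s$, so property 3 holds for some $s$. ∎

## H Proofs of Theorem 4.9 and Corollary 4.10

Put $B_0=(400m^2\epsilon)^{-2}$, which is at least $1$. We use the fact that for $z\ge1$, the largest odd integer not exceeding $z$ is at least $z/3$.

In Proposition G.1, property 1 gives Assumption 1 with $\mu_P=\bar\mu$ whenever $R\le\kappa$. If $R=1$, it also gives $P_X=\bar\mu$. Property 2 shows that $\mathrm{OPT}$ equals the expected Bayes error. So every $\epsilon$-accurate metalearner satisfies

$$
N>\frac{nRB}{648\,\epsilon^2}.
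\tag{17}
$$

**Theorem 4.9, part 1.** Take $R=\lfloor\kappa\rfloor\ge\kappa/2$, and let $B$ be the largest odd integer not exceeding $B_0$. Put $j=\lfloor m/2\rfloor$, so that $m\le2j+1$. Let $a\ge0$ be the largest integer with $2^{aj+1}\le L$.

If $a\ge1$, take $\zeta$ from Fact 5. Then $|\mathcal F|\le L$, and the maximality of $a$ gives

$$
n=2^a-1\ge2^{a-1}\ge\tfrac14(L/2)^{1/j}\ge L^{1/j}/8 .
$$

If $a=0$, then $L^{1/j}<4$, and we take $n=1$ and a single fair bit. In both cases $n\ge L^{1/j}/8$. Substituting into (17) gives the claim.

**Theorem 4.9, part 2.** For $m=1$, let $\zeta$ be the all-zero or the all-one vector with equal probability. Then $|\mathcal F|=2$ for every $n$. Take $R=B=1$ and choose $n$ large enough to contradict (17). ∎

**Corollary 4.10.** Take $n=1$ and $R=\min\{d,\lfloor\kappa\rfloor\}$. Let $B$ be the largest odd integer not exceeding $\min\{B_0,d/R\}$. Then

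$$
\tfrac16\min\{d,\kappa B_0\}\le RB\le d .
$$

Identify the points of $\mathcal X$ with distinct standard basis vectors of $\mathbb R^d$, and extend $s$ by zeros to a vector in $\mathbb R^d$. Over the linear representation $x\mapsto(s^\top x,0,\dots,0)$, both $s$ and the constant $+1$ are halfspaces. Thus $\mathrm{OPT}$ for the linear problem is again the expected Bayes error, and (17) gives the first claim.

A metalearner that uses no unlabeled inputs and succeeds for all $Q$ is in particular $\epsilon$-accurate under Assumption 1 with $\kappa=d$. For this $\kappa$ we have $RB=d$, which gives the second claim. ∎
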